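# Learning Motifs With Graph Kernels: Exact Sample Exponents and an Optimal Local Rademacher Complexity Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*— Graph kernels are usually compared by the graphs they can distinguish, which says little about what they learn from a given number of examples. We determine the learning curve of a broad family of pattern-counting kernels on random graphs with $n$ vertices. Let $\beta(H)$ be the least number of vertex splits that bring a motif $H$ into the class of patterns used by the kernel. We prove that learning the signed count of $H$ requires $n^{2\beta(H)-o(1)}$ examples, however the pattern sizes are weighted and the regularization is tuned. We also prove that $n^{2\beta(H)+o(1)}$ examples suffice for a class of motifs that includes all those of maximum degree three, and that polynomially many suffice for every motif. For tree patterns, $\beta$ is the number of independent cycles. Thus a kernel no stronger than color refinement learns motifs of any treewidth, at the price of a factor $n^2$ per cycle. The optimal curve is attained by choosing the kernel from its local Rademacher complexity (LRC) alone, without labels or resampling.**

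***Index Terms*— Expressiveness, graph kernels, learning curves, local Rademacher complexity (LRC), model selection, random graphs.**

## I. Introduction

Many graph kernels describe a graph by counting patterns in it, such as walks, tree patterns [3], [4], rings [5], or graphlets [6]. A user must choose a class of patterns and their size, and would like to know what each choice can learn from the available data.

Oneto *et al.* [1] proposed to study this question through the LRC [2]. They measured the complexity of several graph kernels on chemical data and used it to reduce the cost of model selection. Two goals remained open. One is a theoretical comparison of graph kernels in terms of their learning properties. The other is a complexity-based rule that selects as well as an exhaustive search.

Most theoretical comparisons concern the worst case. Homomorphism counts of trees carry the same information as color refinement, the one-dimensional Weisfeiler–Lehman (WL) test [7], [8], so methods of this strength cannot count cycles [9], [10]. However, color refinement identifies almost every graph [11], and these obstructions need not apply to typical inputs. Message passing can count cycles when it receives random node inputs [13], and Pellizzoni *et al.* [12] give sufficient conditions for it to count substructures, and to learn to do so, without them. Sample complexity upper bounds for graph neural tangent kernels appear in [14]. For vector data, exact learning curves are available: rotation-invariant kernels learn one further polynomial degree each time the sample size grows by a factor of the dimension [15], [16]. We know of no matching bounds for learning the motifs that a graph kernel cannot express in the worst case.

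We prove such bounds. On a dense random graph with $n$ vertices, and with $n^\alpha$ examples, a pattern kernel learns a motif $H$ of maximum degree three when

$$\alpha>2\beta(H),$$

and learns nothing about it when $\alpha<2\beta(H)$. Here $\beta(H)$ is the number of vertex splits needed to turn $H$ into an allowed pattern. The result covers trees, ring systems, patterns of bounded treewidth, and planar patterns. The lower bound holds for every motif and is uniform over the weights and the regularization, so it also applies to cross validation. The upper bound is attained by a rule based on the LRC.

Several ideas come from earlier work. Recognizing a vertex through the co-occurrence of many signed rooted trees is due to Mao *et al.* [17], [18], in graph matching. Expansions in nonbacktracking trees and in Fourier diagrams are used in [19] and [20], where cyclic diagrams are negligible at constant size. Our results concern logarithmic size, where their total effect is not negligible. The use of a nearly diagonal kernel matrix in a lower bound follows [15] and [16].

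Section II sets up the learning problem. Section III defines the kernels and computes their LRC. Section IV determines what they can approximate, and Section V what they can learn. Section VI compares specific kernels, and Section VII concludes. The longer proofs are in the Appendix.

## II. Learning Framework

Fix $p\in(0,1)$. The input $G$ is a graph on $\{1,\dots,n\}$ in which each edge is present independently with probability $p$. All limits are taken as $n\to\infty$. For functions of $G$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. For vectors and matrices, $|\cdot|$ is the Euclidean or operator norm. Put $a_{ii}=0$ and

$$a_{ij}=\frac{\mathbf 1[ij\in E(G)]-p}{\sqrt{p(1-p)}},\qquad i\ne j .$$

A graph $\Gamma$ has $v(\Gamma)$ vertices, $e(\Gamma)$ edges, and $\operatorname{aut}\Gamma$ automorphisms. Write $(n)_k=n(n-1)\cdots(n-k+1)$. If $\Gamma$ is connected and has an edge, its normalized *signed count* is

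$$\chi_\Gamma(G)=\frac{1}{\sqrt{(n)_{v(\Gamma)}\operatorname{aut}\Gamma}}\sum_{\varphi\ \mathrm{injective}}\ \prod_{xy\in E(\Gamma)}a_{\varphi(x)\varphi(y)},\tag{1}$$

where $\varphi$ maps $V(\Gamma)$ to $V(G)$. These functions are centered, and they are orthonormal over nonisomorphic graphs.

A *motif* $H$ is a connected graph with at least one edge that does not depend on $n$. Up to scale, $\chi_H$ is the component of the number of copies of $H$ that is orthogonal to the counts of all smaller graphs [21]. It is the informative target, because the raw count is asymptotically an affine function of the number of edges.

We observe $N$ independent pairs $(G_i,Y_i)$ with

$$Y=f^*(G)+\text{noise},\qquad f^*=\sum_H\theta_H\chi_H.\tag{2}$$

The sum runs over a fixed finite set of motifs with fixed coefficients. The noise is centered, bounded, independent of $G$, and possibly zero. The excess risk of a hypothesis $h$ is $\|h-f^*\|^2$.

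Given a kernel $K$, a *regularized solution* is any minimizer of

$$\frac1N\sum_{i=1}^N\ell(h(G_i),Y_i)+\lambda\|h\|_K^2,\tag{3}$$

where $\lambda>0$, $\ell\ge0$, and $\ell(y,y)=0$. We also include the interpolant of minimum norm, when it exists. The square loss gives kernel ridge regression (KRR).

## III. Pattern Kernels and Their Complexity

### A. Pattern Kernels

The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs. Let $\mathcal B$ be a set of allowed blocks that contains the single edge and is closed under taking 2-connected subgraphs. Let $\mathcal P$ be the class of connected graphs whose blocks all lie in $\mathcal B$.

We assume that $\mathcal P$ has $2^{O(k)}$ nonisomorphic members with $k$ vertices. This holds for every class that excludes a minor [22]. It therefore holds for trees, for every finite $\mathcal B$, for bounded treewidth, and for planar graphs.

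Fix a degree bound $D\ge3$. For $k\ge2$, let $\mathcal P_k$ be the set of isomorphism classes in $\mathcal P$ with $k$ vertices and maximum degree at most $D$. Its members are the *patterns*, and $t_k$ is their number.

A map from a pattern $T$ to $V(G)$ is *admissible* if it is injective on every block and on every closed neighborhood. Distant vertices in different blocks may have the same image. Define

$$Z_T=\sum_{\varphi\ \mathrm{admissible}}\ \prod_{xy\in E(T)}a_{\varphi(x)\varphi(y)},\qquad f_T=\frac{Z_T}{\sqrt{(n)_{v(T)}\operatorname{aut}T}}.\tag{4}$$

For a size $m$ and weights $\omega_k\ge0$, the *pattern kernel* is

$$K(G,G')=\omega_1+\sum_{k=2}^m\omega_k\sum_{T\in\mathcal P_k}f_T(G)f_T(G').\tag{5}$$

Let $\phi(G)$ list the constant $1$ and the features $f_T(G)$ with $v(T)\le m$. Its dimension is $d_m=1+\sum_{k=2}^mt_k$, and $V_m$ denotes the span of its coordinates. We assume throughout that $m\le M$, where $M=O(\log n)$ with an arbitrary constant. This amounts to allowing polynomially many features.

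For trees, (5) is a signed version of the tree-pattern kernel without tottering [4]. It is no stronger than color refinement. To see this, remove the injectivity constraints by inclusion–exclusion. Identifying vertices at distance at most two turns a tree into a tree with loops and multiple edges. Every power of $a_{ij}$ is a linear combination of $1$, $\mathbf 1[i=j]$, and $\mathbf 1[ij\in E(G)]$. Hence $f_T$ is a linear combination of homomorphism counts of forests, which color refinement determines [7].

For finite $\mathcal B$, the kernel is computable in polynomial time. The blocks, enlarged by their neighbors, give a tree decomposition of bounded width for the constraints in (4), and dynamic programming applies.

*Lemma 1: The limit $\gamma=\gamma_D=\lim_kt_k^{1/k}$ exists and exceeds $1$. It is nondecreasing and bounded in $D$.*

See Appendix A for the proof. Consequently, $t_k$ and $d_k$ both equal $\gamma^kn^{o(1)}$, uniformly for $k\le M$.

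### B. Local Rademacher Complexity

Take unit weights in (5), and let $\lambda_j$ be the eigenvalues of $\mathbb E\,\phi\phi^{\top}$. We use the population version of the spectral LRC bound of [1] and [2]. Its fixed point $r_m$ is the positive solution of

$$r=\Big(\frac1N\sum_j\min\{r,\lambda_j\}\Big)^{1/2}.\tag{6}$$

*Lemma 2: We have $r_m\le d_m/N$. If $r_m\le1$, then $r_m\ge t_m/N$, and so $r_m=n^{o(1)}d_m/N$.*

*Proof:* For patterns with $v(T')\ge v(T)$,

$$\langle f_T,\chi_{T'}\rangle=\mathbf 1[T=T'].\tag{7}$$

Indeed, a map of $T$ contributes only if its image covers a copy of $T'$. It is then injective, and the injective part of $f_T$ is $\chi_T$. By Bessel's inequality, the second moment matrix of $(f_T)_{T\in\mathcal P_m}$ dominates the identity. At least $t_m$ of the $d_m$ eigenvalues are therefore at least $1$, and both claims follow from (6). ■

## IV. Expressiveness of Pattern Kernels

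A *splitting* of $H$ is a graph $H^\circ$ without isolated vertices that has a homomorphism onto $H$ which is bijective on edges. Define

$$\beta(H)=\min\{v(H^\circ)-v(H):\ H^\circ\text{ is a splitting of }H\text{ with all blocks in }\mathcal B\}.\tag{8}$$

For tree patterns, this is the cycle rank $e(H)-v(H)+1$. For planar patterns, it is the classical splitting number.

Call $H$ *tame* if it is a cycle, or if it has $\beta(H)$ edges $u_iv_i$ whose deletion leaves a member of $\mathcal P$, with the $v_i$ distinct and of degree at least three in $H$.

*Lemma 3: Every motif of maximum degree at most three is tame. For such a motif, $\beta(H)$ is the least number of edge deletions that bring it into $\mathcal P$.*

This is also proved in Appendix A. The next two theorems locate the number of features at which a motif becomes expressible.

*Theorem 4: Let $\beta=\beta(H)\ge1$ and $k_0\le M$. There is a function $\psi_H$ orthogonal to $V_{k_0}$ such that, for all $k\le M$,*

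$$\|\psi_H-\chi_H\|^2\le n^{-\beta+o(1)}\gamma^{k_0/2},\qquad\sum_{T\in\mathcal P_k}\langle\psi_H,f_T\rangle^2\le n^{-\beta+o(1)}\gamma^{k/2}.\tag{9}$$

*In particular, if $d_m\le n^{2\beta-\varepsilon}$ for a fixed $\varepsilon>0$, the projection of $\chi_H$ on $V_m$ tends to zero.*

*Theorem 5: Every motif $H$ has a finite constant $B(H)$, equal to $2\beta(H)$ when $H$ is tame, with the following property. For every $\varepsilon>0$ and every sufficiently large $D$, if $d_m\ge n^{B(H)+\varepsilon}$, there are vectors $w$ with*

$$|w|=O(1),\qquad\|w\cdot\phi-\chi_H\|\to0.\tag{10}$$

Appendices C and D contain the proofs. The mechanism is as follows. Split a vertex of $H$, attach the same rooted graph to both copies, and average over that graph. With more than $n$ choices, the average is dominated by maps that send both copies to the same vertex, which undoes the split. Each attached graph occurs twice, so reaching the required size multiplies the number of available patterns by $n^2$. Theorem 4 shows that no other combination of features is cheaper.

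## V. Accuracy of Pattern Kernels

Theorem 4 alone does not bound the sample size, since a kernel may have many more features than examples. The following lemma controls that regime.

*Lemma 6: Fix $\varepsilon>0$. With probability tending to one, simultaneously for all $k\le M$ with $t_k\ge Nn^{\varepsilon}$, the matrix $\big(\sum_{T\in\mathcal P_k}f_T(G_i)f_T(G_j)\big)_{i,j\le N}$ has smallest eigenvalue at least $t_k/4$.*

We can now state the main result.

*Theorem 7: Let $N=\lfloor n^\alpha\rfloor$, where $\alpha>0$ is not an even integer, and put*

$$R(\alpha)=\sum_{H:\ 2\beta(H)>\alpha}\theta_H^2.\tag{11}$$

1) *Fix any $D\ge3$. With probability tending to one, every regularized solution has excess risk at least $R(\alpha)-o(1)$, simultaneously for all sizes $m\le M$, weights $\omega$, losses $\ell$, and values of $\lambda$.*

2) *Suppose that every motif in (2) with $2\beta(H)<\alpha$ satisfies $B(H)<\alpha$, as all tame motifs do. Let $\delta>0$ be sufficiently small and $D$ sufficiently large. Take unit weights, $\lambda=n^{-\delta/4}$, and any $m$ with $r_m=n^{-\delta+o(1)}$. Then the excess risk of KRR converges to $R(\alpha)$ in probability.*

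Lemma 6 and Theorem 7 are proved in Appendices E and F. By Lemma 2, the size $m=\lfloor(\alpha-\delta)\log_\gamma n\rfloor$ meets the condition in part 2. Taking $\alpha$ above every $B(H)$ shows that every target (2), tame or not, is learned from polynomially many examples.

For tame targets, the theorem also settles model selection in this setting. One enlarges the patterns until the LRC fixed point reaches $n^{-\delta}$. This rule does not use the labels, yet its limiting risk equals that of an oracle that tunes $m$, $\omega$, $\ell$, and $\lambda$ on the true risk.

## VI. Comparison of Graph Kernels

Lemma 3 and Theorem 7 reduce the comparison of two kernels on a motif of maximum degree three to counting edge deletions. Table I gives examples. A cactus is a connected graph whose blocks are edges or cycles.

TABLE I

THRESHOLD EXPONENT $\alpha$ FOR LEARNING A MOTIF FROM $n^\alpha$ EXAMPLES

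| Motif | Trees | Cacti | Treewidth $\le2$ | Planar |
|---|---|---|---|---|
| Any cycle | 2 | 0 | 0 | 0 |
| Two rings sharing an edge | 4 | 2 | 0 | 0 |
| $K_4$ | 6 | 4 | 2 | 0 |
| $K_{3,3}$ | 8 | 6 | 4 | 2 |
| Cube | 10 | 6 | 4 | 0 |

Three consequences deserve mention.

1) *Treewidth does not order motifs by statistical difficulty.* For the tree kernel, a linear chain of four fused rings has treewidth two and exponent $8$. The graph $K_4$ has treewidth three and exponent $6$.

2) *Repeated vertices are essential.* If admissible maps are replaced by injective ones, the features become the $\chi_T$. These are orthogonal to $\chi_H$ for every $H\notin\mathcal P$, at every size.

3) *Branching is essential.* If only paths are used, then $d_m=m$ and $r_m\le m/N$. This slow growth is consistent with the nearly flat complexity observed for a walk kernel in [1]. Appendix C also shows that, for every $H$ with a cycle, the projection of $\chi_H$ on the path features tends to zero up to length $n^c$, for some $c>0$. A related statement for power iteration appears in [20].

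## VII. Conclusion

On dense random graphs, the splitting number determines the sample exponent at which a pattern kernel learns a tame motif, and the LRC selects a kernel that attains it. Motifs that are inexpressible in the worst case have a polynomial cost on typical inputs.

For motifs that are not tame, we prove the lower exponent $2\beta(H)$ and a finite upper exponent, but not their equality. The analysis also assumes independent edges of constant density, weights that depend only on pattern size, and risk measured by the square loss. Sparse labeled graphs, which are closer to chemical data, remain to be treated.

## Appendix: Proofs

### A. Proofs of Lemmas 1 and 3

*Proof of Lemma 1:* A member of $\mathcal P_l$ has two vertices of degree less than $D$, after we delete one edge of a cycle if it is not a tree. This yields at least $t_l/l^2$ nonisomorphic graphs, each with two marked vertices.

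Join $\lfloor k/l\rfloor$ of them in a row by bridges at the marked vertices, and append a path to reach $k$ vertices. The result is in $\mathcal P_k$. The sequence is recovered by specifying the added bridges and the first end, which for fixed $l$ and large $k$ leaves $\exp(O(k\log l/l))$ choices. Hence

$$\liminf_kt_k^{1/k}\ge t_l^{1/l}\exp(-O(\log l/l)),$$

so the limit exists. It exceeds $1$ because there are exponentially many trees of maximum degree three. Monotonicity is clear, and boundedness is our assumption on $\mathcal P$. ■

*Proof of Lemma 3:* If a vertex of degree at most three is split into $r$ copies, at least $r-1$ of them are leaves. Deleting the corresponding edges shows that $\beta(H)$ deletions suffice to put all blocks in $\mathcal B$. Conversely, deleting an edge can be replaced by detaching one of its ends. A minimum deletion set $F$ thus has size $\beta(H)$. Moreover, $H-F$ is connected, since otherwise an edge could be restored as a bridge.

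Suppose that $H$ is not a cycle. A *thread* is a maximal path, possibly closed, whose interior vertices have degree two. Since $H-F$ is connected, each thread contains at most one edge of $F$, the ends of such a thread have degree three, and each vertex carries at most two such ends. These threads form a multigraph of maximum degree two, so they can be assigned distinct endpoints. Move each edge of $F$ along its thread to the assigned endpoint. This changes only pendant paths of $H-F$, and proves tameness. ■

### B. Two Lemmas on Mixed Moments

Consider a product of a fixed number $q$ of factors $f_{\Gamma_i}$ or $\chi_{\Gamma_i}$. Each $\Gamma_i$ is a pattern with at most $M$ vertices or, for a factor $\chi$, a motif. Let $\Gamma$ be their disjoint union. Two vertices of the same $\Gamma_i$ *conflict* if (1) or (4) forces them to have different images.

Given a partition of $V(\Gamma)$ into *cells*, two edges are *parallel* if they join the same two cells. A *gluing* is a partition $\pi$ in which no cell contains a conflict and every edge is parallel to another edge. The $a_{ij}$ are independent and centered, so the expectation of the product is

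$$\sum_{\pi\ \mathrm{gluing}}\frac{(n)_{|\pi|}\prod_{c}\mathbb E\,a_{12}^{\mu_c}}{\prod_i\sqrt{(n)_{v(\Gamma_i)}\operatorname{aut}\Gamma_i}}.\tag{12}$$

Here $|\pi|$ is the number of cells, $c$ ranges over classes of parallel edges, and $\mu_c$ is the size of $c$.

Edges at a common vertex are never parallel, because their other ends conflict. Thus every cell has at least two vertices. The *defect* of $\pi$ is

$$s=\sum_{C\in\pi}(|C|-2)=v(\Gamma)-2|\pi|.$$

A cell and its vertices are *light* if the cell has size two, and *heavy* otherwise. The set $W$ of heavy vertices has at most $3s$ elements.

For a light vertex $x$, let $\sigma x$ be the other vertex in its cell. Each edge at $x$ is parallel to exactly one other edge, which is at $\sigma x$. Therefore $x$ and $\sigma x$ have the same degree, and $\sigma$ is an involutive automorphism of $\Gamma-W$.

Call the components of $\Gamma-W$ *pieces*. There are $O(s+1)$ of them. No piece is mapped to itself. Otherwise $\sigma$ would fix the center of its block-cut tree, and would then either fix a vertex or exchange two conflicting vertices of one block. Thus $\sigma$ pairs the pieces by isomorphisms.

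Below, $\Xi$ denotes a quantity $n^{o(1)}$ that does not depend on $s$ or on the particular patterns. It may change between occurrences.

*Lemma 8: The terms of (12) with defect $s$ have total absolute value at most $\Xi^{s+1}n^{-s/2}$. This remains true with absolute moments in place of moments.*

*Proof:* There are $M^{O(s)}$ choices of $W$ and its partition. If there are $k_\tau$ pieces of isomorphism type $\tau$, the number of choices of $\sigma$ is at most

$$\prod_\tau(k_\tau-1)!!\,(\operatorname{aut}\tau)^{k_\tau/2}\le\sqrt{\operatorname{aut}(\Gamma-W)}.$$

Consider the automorphisms of $\Gamma-W$ that fix every neighbor of $W$, and one chosen vertex in each $\Gamma_i$ disjoint from $W$. They form a subgroup of index $M^{O(s+1)}$, and they extend to automorphisms of the $\Gamma_i$. Hence

$$\operatorname{aut}(\Gamma-W)\le M^{O(s+1)}\prod_i\operatorname{aut}\Gamma_i.$$

Classes with $\mu_c\ge3$ involve only the $O(s)$ edges inside $W$, so the product of absolute moments is $e^{O(s)}$. Finally, $M^2=o(n)$, so the falling factorials contribute at most $2n^{-s/2}$. ■

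*Lemma 9: The following bounds hold for gluings of defect $s$.*

1) *At most $\Xi^{s+1}\gamma^{qk/2}$ tuples in $\mathcal P_k^q$ admit one.*

2) *For the product $f_T\chi_U$, with $U$ fixed and $v(U)=l$, at most $\Xi^{s+1}\gamma^{(k-l)/2}$ patterns $T\in\mathcal P_k$ admit one. With $T$ fixed, at most $\Xi^{s+1}$ patterns $U$ admit one.*

*Proof:* A piece of a pattern is a pattern or a single vertex. By Lemma 1, there are at most $\Xi^{s+1}\gamma^z$ lists of $O(s+1)$ pieces with at most $z$ vertices in total. Given all the pieces, there are $M^{O(s+1)}$ ways to restore the heavy vertices and their edges and to order the components. For part 1, list one piece from each pair, so that $z=qk/2$.

For part 2, each piece of $U$ is paired with a piece of $T$. If $U$ is fixed, these pieces are determined by its heavy vertices. The remaining pieces of $T$ occur in pairs and contain at most $k-l+3s$ vertices. If $T$ is fixed, the pieces of $U$ are determined by the heavy vertices of $T$ and a subset of its pieces. ■

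### C. Proof of Theorem 4

*Proof:* Define

$$y_k=(\langle f_T,\chi_H\rangle)_{T\in\mathcal P_k},\qquad P_{kl}=(\langle f_T,\chi_U\rangle)_{T\in\mathcal P_k,\,U\in\mathcal P_l}.$$

By (7), $P_{kk}=I$ and $P_{kl}=0$ for $l>k$.

In a gluing for $f_T\chi_H$, choose an edge of $T$ parallel to each edge of $H$. The chosen edges form a splitting of $H$ whose blocks lie in $\mathcal B$. A cell with one vertex of $H$ and $r$ vertices of $T$ contributes $r-1$ to the defect. Therefore $s\ge\beta$, and Lemmas 8 and 9 give

$$|y_k|\le\sum_{s\ge\beta}\Xi^{s+1}n^{-s/2}\gamma^{k/4}\le\rho\,\gamma^{k/4},\qquad\rho=n^{-\beta/2+o(1)}.$$

For $l<k$, a gluing for $f_T\chi_U$ has $s\ge1$, since defect zero would make $T$ and $U$ isomorphic. A matrix with entries bounded by $x$, and with at most $r$ nonzero entries per row and $c$ per column, has norm at most $x\sqrt{rc}$. Applying this to each defect gives

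$$|P_{kl}|\le\eta\,\gamma^{(k-l)/4},\qquad\eta=n^{-1/2+o(1)}.$$

Define recursively $c_k=-y_k-\sum_{l<k}P_{kl}c_l$. Since $M\eta\to0$, induction gives $|c_k|\le2\rho\gamma^{k/4}$. Put

$$\psi_H=\chi_H+\sum_{l\le k_0}\ \sum_{U\in\mathcal P_l}c_l(U)\chi_U.$$

The first bound in (9) follows from orthonormality. The inner products of $\psi_H$ with the features of size $k$ form the vector $y_k+\sum_{l\le k_0}P_{kl}c_l$. It vanishes for $k\le k_0$ and has norm at most $2\rho\gamma^{k/4}$ otherwise. Also, $\psi_H$ is centered. This proves (9) and the orthogonality. The last assertion follows by taking $k_0=m$. ■

If the only patterns are paths, Lemmas 8 and 9 hold with $\gamma=1$ and $\Xi=M^{O(1)}$ for all $M\le n^{1/4}$. For $M\le n^c$ with $c$ small, the same proof gives $\|\psi_H-\chi_H\|\to0$ whenever $H$ has a cycle. This is the claim made in Section VI.

### D. Proof of Theorem 5

*Proof:* If $\beta(H)=0$, then $H$ is a pattern for large $D$. The gluings of defect zero contribute exactly $1$ to $\mathbb Ef_H^2$, so Lemma 8 and (7) give $\|f_H-\chi_H\|\to0$. Assume from now on that $\beta(H)\ge1$.

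**The core.** Choose $b$ edges $u_iv_i$ whose deletion leaves a member of $\mathcal P$, with every $v_i$ of degree at least three unless $H$ is a cycle.

- If $H$ is tame, take $b=\beta(H)$ and distinct $v_i$.
- Otherwise, take the edges outside a spanning tree that contains every edge whose two ends have degree at most two. Such a tree exists because $H$ is not a cycle.

The *core* is obtained by replacing each $u_iv_i$ by $u_iv_i'$, where $v_i'$ is a new leaf. We call $(v_i,v_i')$ a *cut*, and regard both vertices as copies of $v_i$.

**The slots.** Give each cut $J$ *mandatory slots*. Give each pair of distinct original vertices of $H$ a set of $8b+1$ *optional slots*. The *ends* of a slot are the two vertices of its cut or pair. Number all slots $j=1,2,\dots$.

Fix $\epsilon\in(0,1/4)$. In the tame case, take $J$ to be a large constant and $L=\lceil(1+4\epsilon)J^{-1}\log_\gamma n\rceil$. Otherwise take $J=6b+1$ and $L=\lceil2(b+1)\log_\gamma n\rceil$.

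Let $\Lambda$ be a constant larger than $2e(H)$ plus twice the number of slots, and let $D\ge4\Lambda$. Let $Q$ be the number of rooted members of $\mathcal P$ with $L$ vertices and maximum degree less than $\Lambda$, up to isomorphism. By Lemma 1, taking $\Lambda$ large ensures $Q\ge\gamma^{(1-\epsilon)L}$ for large $n$. We may therefore assume that

$$Q^{J-6b}\ge n^{1+\epsilon}\ \text{ in the tame case},\qquad Q\ge n^{b+1}\ \text{ otherwise}.\tag{13}$$

**The tags.** The *tag* $S_j$ is a rooted graph that will be attached to the core by one edge, its *stem*. Its root has degree $3\Lambda+j$, counting the stem. Each child of the root has degree $3\Lambda$. The grandchildren are leaves, except for one, which is the root of a uniformly random choice among the $Q$ graphs above. These choices are independent over the slots. The tag has $h_j=L+O(1)$ vertices, and $\operatorname{aut}S_j$ counts its automorphisms as a rooted graph.

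For a set $A$ of optional slots, call a slot *present* if it is mandatory or belongs to $A$. Form $T_{A,S}$ by attaching a copy of $S_j$ to both ends of every present slot $j$. This is a pattern. The degrees of its core vertices sum to at most $\Lambda$, and the degree of a tag root identifies its slot.

In the tame case, $T_{A,S}$ has at most $(2b+9b\epsilon)\log_\gamma n$ vertices when $J$ is large. Otherwise it has at most $B(H)\log_\gamma n$ vertices, for a constant depending only on $H$. Taking $\epsilon$ small, all these patterns have at most $m$ vertices. Define

$$g=\frac1{\sqrt{n^{v(H)}\operatorname{aut}H}}\ \mathbb E_S\sum_A(-1)^{|A|}\frac{Z_{T_{A,S}}}{\prod_{j\ \mathrm{present}}n^{h_j}\operatorname{aut}S_j}.\tag{14}$$

We have $v(T_{A,S})=v(H)+b+2\sum_jh_j$, with the sum over present slots. Fixing the core vertices and the tag roots shows that $\operatorname{aut}T_{A,S}\le M^{O(1)}\prod_j(\operatorname{aut}S_j)^2$. Before averaging over $S$, the coefficient of $f_{T_{A,S}}$ in (14) is thus at most $n^{b/2+o(1)}$ in absolute value. For fixed $A$, different choices of the present tags give different patterns. Hence $g=w\cdot\phi$ with

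$$|w|^2\le n^{b+o(1)}Q^{-Jb}=o(1).$$

It remains to prove that $\mathbb Eg^2\to1$ and $\mathbb Eg\chi_H\to1$. Expand $\mathbb Eg^2$ over gluings of two *sides*, $T_{A,S}$ and $T_{A',S'}$, with $S$ and $S'$ independent. For fixed sides, Lemma 8 bounds the total absolute contribution of defect $s$ by

$$n^{b-s/2}\,\Xi^{s+1}.\tag{15}$$

We discard negligible classes of gluings until only the intended ones remain.

**Step 1: large defect.** By (15), the gluings with $s>2b$ contribute $o(1)$. Assume that $s\le2b$.

Call a copy of a tag *clean* if all its vertices are light. At most $6b$ copies are not clean. The map $\sigma$ preserves degrees, so it sends the root of a clean copy to another root of the same slot, and children to children. The two stems are then parallel. By connectivity, $\sigma$ is an isomorphism between the two copies.

Call a clean copy *twinned* if its image is on the same side, and *crossing* otherwise. A twinned copy forces the two ends of its slot into one cell. A crossing copy forces $S_j\cong S_j'$, which has probability $1/Q$.

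**Step 2: crossing copies.** If $H$ is not tame, the gluings with a crossing copy contribute at most $n^{b+o(1)}/Q=o(1)$.

Let $H$ be tame. Call a cut *closed* if its two vertices share a cell on each of the two sides, and let $z$ cuts be not closed. We claim that

$$s\ge2(b-z).\tag{16}$$

Suppose first that $H$ is not a cycle. Then $v_i$ has degree at least $J+2$ and $v_i'$ has degree $J+1$, so a cell containing both is heavy. The closed cuts give $2(b-z)$ disjoint pairs inside heavy cells. A heavy cell containing $r$ disjoint pairs contributes at least $r$ to the defect, which proves (16). If $H$ is a cycle and its cut is closed, then $s\ne0$, since defect zero would pair one side with the other. As $s$ is even, (16) holds again.

A cut that is not closed has crossing copies in at least $J-6b$ slots. By (13), (15), and (16), the gluings with a given $z\ge1$ contribute at most

$$n^{z+o(1)}Q^{-(J-6b)z}=o(1).$$

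Those with $z=0$ and a crossing copy contribute at most $n^{o(1)}/Q=o(1)$.

In both cases, we may now assume that every clean copy is twinned. Since $J>6b$, every cut is closed. Each side therefore defines a map from $V(H)$ to the cells.

**Step 3: noninjective maps.** Suppose that one of these two maps is not injective. In a fixed order, take the first side and pair $\{x,y\}\subseteq V(H)$ whose vertices share a cell. On that side, delete all twinned tags in the optional slots of $\{x,y\}$.

The result is a *reduced* gluing $\pi$, with the same defect and the same partition of the core vertices. Every slot of this pair that is still present has a copy that is not clean. So the set $I$ of its absent slots has at least $2b+1$ elements.

The gluings that reduce to $\pi$ are obtained by choosing a subset $U\subseteq I$ and inserting a twinned pair in each slot $j\in U$, in one of $\operatorname{aut}S_j$ ways. With $h(U)=\sum_{j\in U}h_j$, their total contribution is that of $\pi$ multiplied by

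$$\sum_{U\subseteq I}(-1)^{|U|}\frac{(n-|\pi|)_{h(U)}}{n^{h(U)}}.\tag{17}$$

Now

$$\frac{(n-|\pi|)_h}{n^h}=\sum_{k\ge0}(-n)^{-k}e_k(h),$$

where $e_k(h)$ is the $k$th elementary symmetric function of $|\pi|,\dots,|\pi|+h-1$. By Newton's identities, $e_k$ is a polynomial in $h$ of degree at most $2k$. Also, $0\le e_k(h)\le(3M^2)^k$ for the values of $h$ that occur.

The alternating sum in (17) annihilates polynomials of degree less than $|I|$, and hence all terms with $k\le b$. Thus (17) is $O((M^2/n)^{b+1})$. Summing over the reduced gluings with (15), the noninjective maps contribute $o(1)$.

**Step 4: injective maps.** Count all copies of a vertex of $H$ on one side as a single *core element*. Let $|C|'$ be the resulting size of a cell. Then

$$\sum_C(|C|'-2)=s-2b\le0.\tag{18}$$

We use the following observation. A vertex of degree at least $3\Lambda$ shares its cell with another tag vertex. Indeed, its edges must be parallel to distinct other edges at that cell, and the degrees of the two cores sum to at most $2\Lambda$.

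Suppose that $z\ge1$ cells have $|C|'=1$. Such a cell consists of the copies of one $v_i$ on one side. By injectivity, no two core edges at this cell are parallel. Each is therefore parallel to a stem, whose tag root shares a cell with a core element. Call these roots *displaced*. They are distinct, and there are at least $3z$ of them, or $2z$ if $H$ is a cycle.

By the observation, a cell with $c\ge1$ core elements and $r\ge1$ displaced roots contributes at least $c+\max\{r,2\}-2\ge r/2$ to (18). If $H$ is a cycle, each side supplies at most one displaced root to a cell, together with a core element. In that case $r\le c$, and the contribution is at least $r$. In either case the sum in (18) is at least $-z+3z/2>0$, a contradiction.

Hence $|C|'=2$ for every cell, and any two tag vertices that share a cell form a light cell. By the observation, all tag roots and their children are light. They are paired with vertices of the same degree, so stems are parallel to stems. If a tag vertex is paired with a tag vertex, the same is then true of its neighbors within the tag. By connectivity, all copies are clean, and therefore twinned.

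Injectivity now forces $A=A'=\varnothing$, and the core cells define an isomorphism between the two copies of $H$. Conversely, every such choice is a gluing. There are

$$\operatorname{aut}H\prod_j\operatorname{aut}S_j\operatorname{aut}S_j'$$

of them. Each has $v(H)+2\sum_jh_j$ cells, and all its edge classes have size two. By (14), their total contribution is $1+o(1)$. Thus $\mathbb Eg^2\to1$.

For $\mathbb Eg\chi_H$, the second side is $H$ itself. Bound (15) becomes $n^{(b-s)/2}\Xi^{s+1}$, so Step 1 leaves $s\le b$. There are no crossing copies. Steps 3 and 4 apply with $s-b$ in (18), and give $\mathbb Eg\chi_H\to1$. Therefore $\|g-\chi_H\|\to0$. ■

### E. Proof of Lemma 6

We use Rudelson's inequality in the form of [23, Th. 5.48]. If $z_1,\dots,z_N$ are independent copies of a random vector, $\Sigma=\mathbb Ez_1z_1^\top$, and $\mu=C\log(N+1)\,\mathbb E\max_i|z_i|^2$ for an absolute constant $C$, then

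$$\mathbb E\Big|\sum_iz_iz_i^\top-N\Sigma\Big|\le\sqrt{\mu N|\Sigma|}+\mu.\tag{19}$$

*Proof:* Fix $k$ and write $t=t_k\ge Nn^\varepsilon$. Lemmas 8 and 9 give

$$\sum_{T,T'\in\mathcal P_k}|\mathbb Ef_Tf_{T'}|\le tn^{o(1)}.$$

Hence there is a set $\mathcal S\subseteq\mathcal P_k$ of at least $t/2$ patterns whose second moment matrix $\Sigma_{\mathcal S}$ has absolute row sums, and therefore norm, at most $n^{o(1)}$. Let $F_{ij}=\sum_{T\in\mathcal S}f_T(G_i)f_T(G_j)$. The matrix in the lemma dominates $F$, so it suffices to bound $F$ from below.

*Diagonal entries.* By (7), $\mathbb EF_{11}\ge t/2$. For fixed $q\ge2$, expand the $q$th cumulant of $F_{11}$ over tuples $(T_1,\dots,T_q)$, and then over monomials, one from each $f_{T_i}^2$.

A joint cumulant of monomials vanishes if some edge variable occurs only once, or if one monomial shares no variable with the others. Otherwise it is at most a constant times the product of absolute moments in Lemma 8. Thus only gluings contribute. In a contributing gluing, if neither copy of $T_i$ has a heavy vertex, then $T_i=T_j$ for some $j\ne i$. A gluing of defect $s$ therefore involves at most $(q+3s)/2$ distinct patterns.

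Separating $s\le q/6$ from $s>q/6$ bounds the absolute value of the cumulant by

$$n^{o(1)}\big(t^{3q/4}+t^qn^{-q/12}\big)=O\big((tn^{-c})^q\big),$$

where $c>0$ depends only on $\varepsilon$. The same bound follows for the $q$th central moment. Taking $q$ large and even, we get $\min_iF_{ii}\ge0.4\,t$ with probability $1-O(1/n)$.

*Off-diagonal entries.* For fixed even $q$, Lemmas 8 and 9 give

$$\mathbb EF_{12}^q=\sum_{T_1,\dots,T_q\in\mathcal S}\Big(\mathbb E\prod_if_{T_i}\Big)^2\le n^{o(1)}t^{q/2},\qquad\mathbb EF_{11}^q\le n^{o(1)}t^q.$$

Since $N$ is at most polynomial in $n$ and $q$ is arbitrary, both $\mathbb E\max_{i\ne j}F_{ij}^2$ and $\mathbb E\max_iF_{ii}$ are at most $tn^{o(1)}$.

Let $F^\circ$ be $F$ with its diagonal set to zero, and let $x^2=\mathbb E|F^\circ|^2$. The matrix $F^\circ$ is four times the average, over subsets $I$ of the sample, of the submatrix $F_{I,I^c}$ padded with zeros. Given the graphs indexed by $I^c$, the rows of this submatrix are independent and identically distributed. Their second moment matrix has norm at most $|\Sigma_{\mathcal S}|\,|F_{I^c,I^c}|$. Applying (19) conditionally gives

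$$x^2\le n^{o(1)}\Big(N\,\mathbb E|F|+N\,\mathbb E\max_{i\ne j}F_{ij}^2\Big)\le n^{o(1)}N(x+t).$$

Thus $x\le tn^{-\varepsilon/2+o(1)}$, and $|F^\circ|\le0.1\,t$ except with probability $n^{-\varepsilon+o(1)}$. A union bound over the $O(\log n)$ values of $k$ finishes the proof. ■

### F. Proof of Theorem 7

*Proof of part 1:* Assume that $R(\alpha)>0$. Choose $\alpha'>\alpha$ smaller than every $2\beta(H)$ that occurs in (11), and let $k_0=\lfloor\alpha'\log_\gamma n\rfloor$. Enlarge $M$ if necessary so that $k_0\le M$. Put $\psi=\sum\theta_H\psi_H$, with the sum over the motifs in (11). By Theorem 4,

$$\psi\perp V_{k_0},\qquad\|\psi\|^2\to R(\alpha),\qquad\langle\psi,f^*\rangle\to R(\alpha).\tag{20}$$

Let $\mathbf y=(Y_1,\dots,Y_N)$. With probability tending to one, $|\mathbf y|^2\le N\log n$ and the conclusion of Lemma 6 holds for all $k_0<k\le M$. This event does not depend on $m$, $\omega$, $\ell$, or $\lambda$.

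Let $h$ be a regularized solution, and let $w_k$ be its vector of coefficients on $(f_T)_{T\in\mathcal P_k}$. The coefficients are unique by (7), and $w_k=0$ if $\omega_k=0$. If $k_0<k\le m$ and $\omega_k>0$, the kernel matrix $\mathbf K$ has smallest eigenvalue at least $\omega_kt_k/4$. Comparing $h$ with the minimum norm interpolant in (3) gives

$$\frac{|w_k|^2}{\omega_k}\le\|h\|_K^2\le\mathbf y^\top\mathbf K^{-1}\mathbf y\le\frac{4|\mathbf y|^2}{\omega_kt_k}.$$

The weight cancels, so $|w_k|\le n^{\alpha/2+o(1)}\gamma^{-k/2}$. By (9), and because $\beta(H)>\alpha'/2$ for the motifs in $\psi$,

$$|\langle\psi,h\rangle|\le\sum_{k>k_0}n^{\alpha/2-\alpha'/4+o(1)}\gamma^{-k/4}\le n^{(\alpha-\alpha')/2+o(1)}\to0.$$

Together with (20), this gives

$$\|h-f^*\|^2\ge\frac{\langle\psi,f^*-h\rangle^2}{\|\psi\|^2}=R(\alpha)-o(1).\qquad■$$

*Proof of part 2:* Choose $\delta<\alpha$ so that $\alpha-\delta>B(H)$ for every motif in (2) with $2\beta(H)<\alpha$. By Lemma 2, $d_m=n^{\alpha-\delta+o(1)}$. Applying Theorem 5 to these motifs gives a vector $w$ with $|w|=O(1)$ such that

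$$\Big\|f^*-w\cdot\phi-\sum_{H:\ 2\beta(H)>\alpha}\theta_H\chi_H\Big\|\to0.\tag{21}$$

Let $\xi=Y-w\cdot\phi$. Then $\mathbb E\xi^2=O(1)$. By (21) and Theorem 4, the projection of $\xi$ on $V_m$ tends to zero.

Write $\Sigma=\mathbb E\phi\phi^\top$ and $\Sigma_\lambda=\Sigma+\lambda I$, and use hats for sample averages. By Lemma 8 and Minkowski's inequality, $|\phi|^2$ has $L^q$ norm at most $d_mn^{o(1)}$ for every fixed $q$. Hence

$$\mathbb E\max_i|\phi(G_i)|^2\le d_mn^{o(1)},\qquad\mathbb E\,\xi^2|\phi|^2=O(d_mn^{\delta/4}).$$

For the second bound, split at $|\phi|^2=d_mn^{\delta/4}$. The upper event has probability smaller than any inverse power of $n$, while all fixed moments of $\xi$ and $|\phi|$ are polynomially bounded.

Apply (19) to the vectors $\Sigma_\lambda^{-1/2}\phi(G_i)$. Since $d_m/(\lambda N)=n^{-3\delta/4+o(1)}$, we have $\widehat\Sigma+\lambda I\succeq\Sigma_\lambda/2$ with probability tending to one. The KRR coefficients satisfy

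$$\widehat w-w=(\widehat\Sigma+\lambda I)^{-1}\big(\widehat{\mathbb E}\,\xi\phi-\lambda w\big).$$

On that event,

$$\tfrac12\|(\widehat w-w)\cdot\phi\|\le\big|\Sigma_\lambda^{-1/2}\mathbb E\,\xi\phi\big|+\lambda^{-1/2}\big|\widehat{\mathbb E}\,\xi\phi-\mathbb E\,\xi\phi\big|+\lambda^{1/2}|w|.$$

The first term is at most the norm of the projection of $\xi$ on $V_m$. The second has mean square $O(d_mn^{\delta/4}/(\lambda N))=o(1)$. The third tends to zero. By (21), the excess risk converges to $R(\alpha)$ in probability. ■
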